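# On tempered sampling from hidden Markov chains and probabilistic circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov chains (HMCs), probabilistic context-free grammars and sum-product networks are generative models that can be sampled and normalized exactly. One often wants to change their temperature, that is, to replace the distribution $p$ by the one proportional to $p^\alpha$. However, the power does not commute with the sum over hidden variables, and polynomial-time algorithms were known only for special exponents or restricted models. We treat every fixed real $\alpha\ge0$ and every smooth decomposable probabilistic circuit, a class containing the three models above. We show that approximate sampling from the tempered distribution, and relative approximation of its normalizing constant, take randomized polynomial time. For a circuit of size $s$ and constant accuracy, the cost is $O(s^{\max(2,\alpha)+2}\log s)$ operations. The approximation problem is NP-hard for every $\alpha<0$. Under the gap strong exponential time hypothesis, our exponent is asymptotically optimal as $\alpha$ grows.

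## 1 Introduction

Let $p$ be the distribution of a random word $X_{1:n}=(X_1,\dots,X_n)$ over a finite alphabet $\Lambda$, and let $\alpha$ be an inverse temperature. Throughout, a power of a nonnegative function is taken on its support and is zero elsewhere. Set

$$Z(p)=\sum_{x\in\Lambda^n}p(x)^\alpha,\qquad p_\alpha(x)=\frac{p(x)^\alpha}{Z(p)}.$$

Given a hidden-variable model for $p$, we want to draw from the *tempered distribution* $p_\alpha$ and to compute $Z(p)$. For $\alpha\neq1$, the second task amounts to computing the Rényi entropy $\log Z(p)/(1-\alpha)$.

For a fully observed Markov chain, the power passes through the product of transitions and both tasks are easy. For an HMC and a positive integer $\alpha$, one can run $\alpha$ copies of the hidden chain that emit the same word (Breitner and Skorski, 2017). Vergari et al. (2021) give exact algorithms for integer powers of circuits whose products all split the variables along one tree. They also handle real powers of deterministic circuits, in which each word has a single derivation, and they prove #P-hardness of exact computation when these restrictions are dropped. At $\alpha=0$ the task is to count the support. Its approximability was a long-standing question, settled for automata by Arenas et al. (2021) and for grammars and decomposable circuits by Meel and de Colnet (2024). To our knowledge, the question remained open for every non-integer $\alpha>0$, even for HMCs. For grammars and general circuits it was also open at $\alpha=2$.

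We ask for the usual guarantees of approximate counting. The model is given explicitly. The algorithm must return $Z(p)$ within relative error $\varepsilon$, or a sample whose law is within $\varepsilon$ of $p_\alpha$ in total variation, in time polynomial in the size of the model and in $1/\varepsilon$. We obtain both for every fixed $\alpha\ge0$, with no assumption of mixing, positivity or bounded ambiguity.

We also show how far such a result can go. Negative exponents are NP-hard. Under exponential time hypotheses, the degree of the polynomial must grow linearly with $\alpha$ even for HMCs, and for general circuits the best degree is $(1+o(1))\alpha$.

## 2 Probabilistic circuits and tempered distributions

### 2.1 Probabilistic circuits

A *circuit* is a sequence of gates $1,\dots,s$. Gate $v$ has a nonempty scope $S_v\subseteq\{1,\dots,n\}$ and computes a function $f_v:\Lambda^{S_v}\to[0,\infty)$. There are three kinds of gates.

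- **Leaf.** The scope is one variable, and $f_v$ is the indicator of one of its values.
- **Sum.** $f_v=af_u+bf_w$, where $u,w<v$ have scope $S_v$ and $a,b$ are positive rationals. We allow $u=w$.
- **Product.** $f_v=f_u\otimes f_w$, where the scopes of $u,w<v$ partition $S_v$, and $(h\otimes h')(x,z)=h(x)h'(z)$.

The last gate has full scope. It computes $f=f_s$ and defines $p=f/\sum_xf(x)$. Discarding unused symbols, we have $n,|\Lambda|\le s$. Any smooth decomposable circuit with nonnegative rational weights and tabulated leaves can be put in this form with a linear increase in size, by splitting gates and deleting those that vanish identically.

For an HMC with $d$ states, possibly with time-dependent parameters, the backward recursion is a circuit of size $O(nd(d+|\Lambda|))$. For a grammar in Chomsky normal form with $R$ rules, the inside recursion is a circuit of size $O(Rn^3)$. In that case $p$ is the law of the generated word given that its length is $n$.

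We write $Z(h)=\sum_xh(x)^\alpha$ for any nonnegative function $h$, and $\langle h,\psi\rangle=\sum_xh(x)\psi(x)$. One pass through the circuit gives $\sum_xf(x)$, so computing $Z(p)$ is equivalent to computing $Z(f)$. Until Section 2.4 we fix $\alpha\ge0$. Then

$$Z(h\otimes h')=Z(h)Z(h'),\qquad h\le h'\ \Longrightarrow\ Z(h)\le Z(h').\tag{1}$$

We also set

$$\gamma=\max(2,\alpha),\qquad r=\frac{\gamma}{\gamma-1}\in(1,2].$$

### 2.2 Approximation of a circuit by particles

We replace each $f_v$ by a sparse unbiased estimate. We estimate $f_v$ itself, not its power, so sums and products act on the estimates in the ordinary way. The exponent enters only through the weight of a particle.

Fix positive numbers $c_1,\dots,c_s$ and put

$$\tau_v(x)=c_vf_v(x)^{1-\alpha}.$$

A *run* visits the gates in order. At gate $v$ it forms

$$g_v=f_v,\qquad g_v=a\hat f_u+b\hat f_w,\qquad\text{or}\qquad g_v=\hat f_u\otimes\hat f_w,$$

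according as $v$ is a leaf, a sum or a product. Then, independently for each $x$ with $f_v(x)>0$, it draws

$$N_v(x)\sim\mathrm{Poisson}\big(g_v(x)/\tau_v(x)\big),\qquad \hat f_v(x)=\tau_v(x)N_v(x).\tag{2}$$

Outside the support of $f_v$, the function $g_v$ vanishes and we set $N_v=\hat f_v=0$. We regard $N_v$ as a multiset of *particles*, of size $|N_v|$.

Each gate uses its own independent random seed. Thus $\hat f_v$ depends only on seeds of gates whose scopes lie in $S_v$. Since scopes are nonempty, the two estimates entering a product are independent. By induction,

$$\mathbb E\hat f_v=\mathbb Eg_v=f_v,\qquad \mathbb EN_v(x)=f_v(x)^\alpha/c_v.\tag{3}$$

The difficulty is that particles are reused along exponentially many paths. We control the resulting error by proving a bound for all expressions that could be built from the gates.

A *readout on* $S\subseteq\{1,\dots,n\}$ is a formal nonnegative linear combination of products of gates, where the scopes in each product partition $S$. A readout on $\emptyset$ is a nonnegative constant, and the zero readout is allowed on every set.

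For $0\le t\le s$, define $f_v^t=\hat f_v$ when $v\le t$. When $v>t$, compute $f_v^t$ by the exact rule of gate $v$, applied to the functions $f^t$ of its children. In particular $f_v^0=f_v$ and $f_v^{v-1}=g_v$. For a readout $\Phi$ on $S$, let $\Phi^t$ be the function on $\Lambda^S$ obtained by substituting $f_v^t$ for each gate $v$. The function $\Phi^0$ is deterministic, and $\Phi^t$ depends only on seeds of gates $v\le t$ with $S_v\subseteq S$.

We need three lemmas. The first is classical (von Bahr and Esseen, 1965).

#### Lemma 1

*If $\xi_1,\dots,\xi_K$ are martingale differences and $1\le r\le2$, then $\mathbb E|\sum_i\xi_i|^r\le2\sum_i\mathbb E|\xi_i|^r$.*

The second describes the effect of one step of the run.

#### Lemma 2

*Let $\Phi$ be a readout on $S$ and let $t$ be a gate. If $S_t\not\subseteq S$, then $\Phi^t=\Phi^{t-1}$. Otherwise there is a readout $\Psi$ on $S\setminus S_t$, not depending on the run, such that*

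$$\Phi^t-\Phi^{t-1}=(\hat f_t-g_t)\otimes\Psi^{t-1},\qquad f_t\otimes\Psi^0\le\Phi^0.\tag{4}$$

#### Proof

Step $t$ changes only gate $t$ and gates computed from it. Their scopes contain $S_t$, which gives the first assertion.

Property (4) is preserved by nonnegative linear combinations. It is also preserved by a product $\Phi_1\otimes\Phi_2$ of readouts on disjoint sets. Indeed, if $S_t$ lies in the first set, then $\Phi_2$ is unchanged at step $t$, and we take $\Psi=\Psi_1\otimes\Phi_2$. The case of the second set is symmetric. If $S_t$ lies in neither, both factors are unchanged and we take $\Psi=0$.

It remains to treat a single gate $v$ with $S_t\subseteq S_v$. Take $\Psi=1$ if $v=t$. Take $\Psi=0$ if $v<t$, or if $v>t$ is a leaf. For the other gates $v>t$, use induction on $v$ and the two rules just given. ∎

For nonnegative functions $F,\psi$ on the same finite set, define

$$B(F,\psi)=\begin{cases}Z(F)\,\max_x\psi(x)F(x)^{1-\alpha},&0\le\alpha\le1,\\[2pt] Z(F)^{1/\alpha}\,\|\psi\|_{\alpha'},&\alpha>1,\end{cases}$$

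where $\alpha'=\alpha/(\alpha-1)$ and the norm is taken for counting measure. Directly in the first case, and by Hölder's inequality in the second,

$$\langle F,\psi\rangle\le B(F,\psi),\qquad B(F,F^{\alpha-1})=Z(F).\tag{5}$$

The third lemma explains the choice of $\tau_v$ and $r$.

#### Lemma 3

*Let $h(x)$, $D(z)$, $F(x,z)$ and $\psi(x,z)$ be nonnegative, with $h\otimes D\le F$. Write $\psi_x=\psi(x,\cdot)$. Then*

$$\sum_{x:\,h(x)>0}\big(Z(h)\,h(x)^{1-\alpha}\big)^{r-1}\,h(x)\,B(D,\psi_x)^r\le B(F,\psi)^r.\tag{6}$$

#### Proof

Call the left side $A$. By (1), $Z(h)Z(D)\le Z(F)$.

*Case $0\le\alpha\le1$.* Here $r=2$. Let $\kappa=\max\psi F^{1-\alpha}$. When $h(x)D(z)>0$,

$$\psi(x,z)\le\kappa F(x,z)^{\alpha-1}\le\kappa\,h(x)^{\alpha-1}D(z)^{\alpha-1}.$$

Hence $B(D,\psi_x)\le\kappa Z(D)h(x)^{\alpha-1}$ whenever $h(x)>0$, and

$$A\le\kappa^2Z(h)Z(D)^2\sum_xh(x)^\alpha\le\kappa^2Z(F)^2.$$

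*Case $1<\alpha<2$.* Again $r=2$. Since $(2-\alpha)/\alpha+2/\alpha'=1$, Hölder's inequality gives

$$A=Z(h)Z(D)^{2/\alpha}\sum_xh(x)^{2-\alpha}\|\psi_x\|_{\alpha'}^2\le\big(Z(h)Z(D)\big)^{2/\alpha}\|\psi\|_{\alpha'}^2\le B(F,\psi)^2.$$

*Case $\alpha\ge2$.* Now $r=\alpha'$, so $(1-\alpha)(r-1)=-1$ and $r-1=r/\alpha$. The powers of $h(x)$ cancel, and

$$A\le\big(Z(h)Z(D)\big)^{r/\alpha}\sum_x\|\psi_x\|_r^r\le B(F,\psi)^r.\qquad∎$$

#### Proposition 1

*Let $0<\eta\le1$ and $m\ge(16s)^{\gamma-1}\eta^{-\gamma}$. Suppose that $c_v\le Z(f_v)/m$ for every gate. Then, for every readout $\Phi$ on a set $S$, every fixed $\psi\ge0$ on $\Lambda^S$ and every $t$,*

$$\big(\mathbb E\,|\langle\Phi^t-\Phi^0,\psi\rangle|^r\big)^{1/r}\le\eta\,B(\Phi^0,\psi).\tag{7}$$

*In particular, for every gate $v$,*

$$\mathbb E\,\big|\,c_v|N_v|-Z(f_v)\,\big|\le\eta\,Z(f_v).\tag{8}$$

#### Proof

We prove (7) by induction on $|S|$, simultaneously for all $\Phi$, $\psi$ and $t$. When $S=\emptyset$, the left side is zero.

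Let $S\ne\emptyset$. For each gate $v\le t$ with $S_v\subseteq S$, let $\Psi_v$ be the readout given by Lemma 2, and put

$$G_v(x)=\langle\Psi_v^{v-1},\psi_x\rangle,\qquad \xi_{v,x}=\big(\hat f_v(x)-g_v(x)\big)G_v(x),$$

where $x$ ranges over the support of $f_v$. Summing (4) over the steps gives

$$\langle\Phi^t-\Phi^0,\psi\rangle=\sum_v\sum_x\xi_{v,x}.$$

Both $g_v$ and $G_v$ are determined before step $v$. By (2), the $\xi_{v,x}$, ordered first by $v$ and then by $x$, are therefore martingale differences.

If $N$ is Poisson with mean $\lambda$, interpolation between the first two moments gives

$$\mathbb E|N-\lambda|^r\le(\mathbb E|N-\lambda|)^{2-r}(\mathbb E|N-\lambda|^2)^{r-1}\le2\lambda.$$

Conditioning on the steps before $v$, we obtain

$$\mathbb E|\xi_{v,x}|^r\le2\tau_v(x)^{r-1}\,\mathbb E\big[g_v(x)G_v(x)^r\big].$$

Now $g_v$ depends only on seeds of gates with scope in $S_v$, while $G_v$ depends only on seeds of gates with scope in $S\setminus S_v$. They are thus independent. Moreover $\mathbb Eg_v(x)=f_v(x)$ by (3).

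The set $S\setminus S_v$ is smaller than $S$. The induction hypothesis, Minkowski's inequality and (5) give

$$\big(\mathbb E\,G_v(x)^r\big)^{1/r}\le\langle\Psi_v^0,\psi_x\rangle+\eta B(\Psi_v^0,\psi_x)\le2B(\Psi_v^0,\psi_x).$$

Consequently

$$\mathbb E|\xi_{v,x}|^r\le8\,\tau_v(x)^{r-1}f_v(x)\,B(\Psi_v^0,\psi_x)^r.$$

We have $\tau_v\le Z(f_v)f_v^{1-\alpha}/m$ by assumption, and $f_v\otimes\Psi_v^0\le\Phi^0$ by (4). Lemma 3 therefore yields

$$\sum_x\mathbb E|\xi_{v,x}|^r\le8m^{1-r}B(\Phi^0,\psi)^r.$$

There are at most $s$ gates, so by Lemma 1

$$\mathbb E|\langle\Phi^t-\Phi^0,\psi\rangle|^r\le16s\,m^{1-r}B(\Phi^0,\psi)^r\le\eta^rB(\Phi^0,\psi)^r.$$

The last step uses $r-1=1/(\gamma-1)$. This closes the induction with the same $\eta$.

For (8), take $\Phi$ to be gate $v$, with $t=v$ and $\psi=f_v^{\alpha-1}$. Then $\langle\hat f_v,\psi\rangle=c_v|N_v|$. Apply (5), (7) and Jensen's inequality. ∎

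### 2.3 Estimation and sampling in polynomial time

We count arithmetic operations, comparisons, powers, logarithms and uniform draws as unit operations. Finite precision is discussed after the proof.

#### Theorem

*Fix $\alpha\ge0$ and let $\gamma=\max(2,\alpha)$. Given a circuit of size $s$ and $\varepsilon,\delta\in(0,1/2]$, randomized algorithms can do the following.*

*(i) Estimate $Z(p)$ within relative error $\varepsilon$, with probability at least $1-\delta$, in $O\big(s^{\gamma+1}(s+\varepsilon^{-\gamma})\log(s/\delta)\big)$ operations.*

*(ii) Draw a word whose law is within $\varepsilon$ of $p_\alpha$ in total variation, in $O\big(s^{\gamma+1}(s\log(s/\varepsilon)+\varepsilon^{-\gamma})\big)$ expected operations.*

*(iii) Draw a word whose law is within $\delta$ of $p_\alpha$ in total variation, in $O\big(s^{O(\gamma)}\log^2(1/\delta)\big)$ operations.*

*The constants depend only on $\gamma$.*

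#### Proof

*Cost of a run.* Suppose first that we know numbers $L_v$ with

$$L_v\le Z(f_v)\le2^{\alpha+5}L_v.\tag{9}$$

Take $m=\lceil(16s)^{\gamma-1}\eta^{-\gamma}\rceil$ and $c_v=L_v/m$. Proposition 1 applies, and $\mathbb E|N_v|\le2^{\alpha+5}m$ by (3).

Store each $N_v$ as a list. By the superposition and splitting properties of Poisson variables, the following rules realize (2).

- At a leaf, create $\mathrm{Poisson}(1/c_v)$ copies of its symbol.
- At a sum, let each particle $x$ of $u$ produce a Poisson number of copies with mean $a(c_u/c_v)\big(f_v(x)/f_u(x)\big)^{\alpha-1}$. Do the same for $w$, with weight $b$.
- At a product, draw a Poisson number $K$ with mean $c_uc_w|N_u||N_w|/c_v$. Form $K$ independent pairs, each made of a uniform particle of $u$ and an independent uniform particle of $w$.

Evaluating a gate at one point costs $O(s)$ operations, and a Poisson draw costs $O(1)$ plus a multiple of its outcome. A sum or product gate thus costs $O\big(s(1+|N_u|+|N_w|+|N_v|)\big)$. The expected cost of a run is at most

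$$T(\eta)=C_\gamma\,s^{\gamma+1}\eta^{-\gamma}.$$

*Estimation.* Take $\eta=\varepsilon/4$ and abandon the run after $12T(\eta)$ operations. By (8) and Markov's inequality, with probability at least $1-1/4-1/12=2/3$ the run finishes and $c_v|N_v|$ is within relative error $\varepsilon$ of $Z(f_v)$. The median of $O(\log(1/\delta'))$ independent runs fails with probability at most $\delta'$. This procedure visits only gates $1,\dots,v$, so it needs (9) only for them.

*Calibration.* We now find the $L_v$, in order. Suppose that (9) holds for all $u<v$, and that we have estimates $\tilde Z_u$ of $Z(f_u)$ within relative error $1/2$. Let $L_v$ be the largest integer power of two not exceeding

$$1,\qquad \tfrac12\max(a^\alpha\tilde Z_u,\,b^\alpha\tilde Z_w),\qquad\text{or}\qquad\tfrac14\tilde Z_u\tilde Z_w,$$

for a leaf, a sum or a product respectively. At a leaf, $Z(f_v)=1$. At a product, (9) follows from (1). At a sum, it follows from

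$$M\le Z(f_v)\le2^{\alpha+1}M,\qquad M=\max\big(a^\alpha Z(f_u),\,b^\alpha Z(f_w)\big).$$

We then compute $\tilde Z_v$ by the estimation procedure, with accuracy $1/2$ and failure probability $\delta/(2s)$. Every run uses fresh randomness, so conditionally on earlier runs the $c_v$ are fixed, as Proposition 1 requires. An estimate equal to zero is a failure, and we then stop.

Calibration succeeds with probability at least $1-\delta/2$ and costs $O(s^{\gamma+2}\log(s/\delta))$ operations. One more estimation at gate $s$, with accuracy $\varepsilon$ and failure probability $\delta/2$, proves (i).

*Sampling.* Assume (9), make one run, and output a uniform particle of $N_s$, or a fixed word if $N_s$ is empty. Let $\hat\pi$ be the law of the output given the run, and let $\nu=Z(f)/c_s$. For any set $A$ of words, (3) gives $p_\alpha(A)=\mathbb EN_s(A)/\nu$. Since $N_s(A)=\hat\pi(A)|N_s|$, (8) implies

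$$\big|\mathbb E\hat\pi(A)-p_\alpha(A)\big|=\Big|\mathbb E\Big[\hat\pi(A)\Big(1-\frac{|N_s|}{\nu}\Big)\Big]\Big|\le\eta.$$

Calibrate with failure probability $\varepsilon/3$, take $\eta=\varepsilon/3$, and abandon the run after $3T(\eta)/\varepsilon$ operations. The total error is at most $\varepsilon$. A failed calibration adds at most $T(\eta)$ to the expected cost. This proves (ii).

*High accuracy.* We use the rejection argument of Jerrum et al. (1986). For a prefix $x_{1:i}$, let

$$\beta(x_{1:i})=\sum_{x_{i+1:n}}f(x_{1:n})^\alpha.$$

Set to zero the leaves that contradict the prefix, and delete the gates that vanish. Either this shows that $\beta(x_{1:i})=0$, or it leaves a circuit of size at most $s$ to which (i) applies.

Imagine a table of estimates $\tilde\beta$ for all prefixes, each with relative error $1/(8n)$ and failure probability $\delta/(2(n+1)|\Lambda|^n)$. An entry is computed only when first needed, and is then stored. The whole table is accurate with probability at least $1-\delta/2$. Condition on an accurate table.

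Draw the symbols in turn, choosing $x_i$ with probability proportional to $\tilde\beta(x_{1:i})$. Let $\rho(x)$ be the product of the probabilities used. Exact entries would give $\rho=p_\alpha$, so

$$p_\alpha(x)\le\Big(\frac{8n+1}{8n-1}\Big)^n\rho(x)\le\tfrac43\rho(x).$$

Accept $x$ with probability $f(x)^\alpha/\big(2\tilde\beta(\emptyset)\rho(x)\big)$, which is at most $\frac12\cdot\frac87\cdot\frac43<1$. An accepted word has law exactly $p_\alpha$, and a trial is accepted with probability at least $4/9$. After $O(\log(1/\delta))$ trials, the probability that none was accepted is at most $\delta/2$. Each trial uses at most $n|\Lambda|+1$ entries. This proves (iii). ∎

For rational $\alpha$, the algorithms are also polynomial in the bit model. The two children of a product have no gate in common below them. Hence $f_v(x)$ is a sum of at most $2^s$ products, in each of which a weight occurs at most once, and it has polynomial bit length. Each $c_v$ is a power of two divided by $m$. Every Poisson mean can therefore be computed within $2^{-j}$ in time polynomial in $j$ and the input length. Each draw, stopped at the operation budget, can be simulated to that precision. A union bound over the draws shows that it suffices to take $j$ logarithmic in the budget and in the inverse error probability. The overhead is a polynomial whose degree does not depend on $\alpha$.

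### 2.4 Limits on the temperature

We use two hypotheses, both for randomized algorithms and up to factors polynomial in the input length.

- **ETH.** For some $c>0$, 3-SAT on $n$ variables cannot be solved in time $2^{cn}$.
- **Gap-SETH** (Manurangsi, 2019; see also Aggarwal et al., 2021). For every $\xi>0$ there are $k$ and $\sigma>0$ such that time $2^{(1-\xi)n}$ does not suffice to distinguish satisfiable $k$-CNF formulas from those in which every assignment violates at least a fraction $\sigma$ of the clauses.

#### Proposition 2

*Consider the problem of approximating $Z(p)$ within a factor 2.*

*(i) For every $\alpha<0$ it is NP-hard, even for strictly positive mixtures of product distributions.*

*(ii) Under ETH there is $c>0$ such that, for every $\alpha\ge1$, it cannot be solved in time $O((dn)^{c\alpha})$ for HMCs with $d$ states, time-dependent transitions and $n$ binary outputs.*

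*(iii) Under Gap-SETH, for every $\zeta\in(0,1)$ and all sufficiently large $\alpha$, it cannot be solved in time $O(s^{(1-\zeta)\alpha})$ for circuits of size $s$, even with unit weights.*

#### Proof

In each case it suffices to consider $Z(f)$. If the function $f$ constructed below vanishes identically, this is detected directly.

(i) Given a 3-CNF formula, let $f(x)$ be the number of clauses violated by $x$, plus $2^{-\lceil(n+3)/|\alpha|\rceil}$. This is a positive combination of product functions. If the formula is satisfiable, then $Z(f)\ge2^{n+3}$. Otherwise $f\ge1$ and $Z(f)\le2^n$.

(ii) Consider a Subset Sum equation $\sum_{i\le n}a_ix_i=a_0$, with $x\in\{0,1\}^n$ and nonnegative integers such that $\sum_{i\ge0}a_i<2^b$. Under ETH, for some $c_0>0$, solvability cannot be decided in time $2^{c_0n}\mathrm{poly}(n,b)$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT.

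Let $J=\lceil8b\,2^{n/\alpha}\rceil$, and let $f(x)$ count those of the first $J$ primes that divide $\sum_ia_ix_i-a_0$. A solution has $f(x)=J$, and every other $x$ has $f(x)\le b$. Thus $Z(f)\ge8\cdot2^nb^\alpha$ if there is a solution, and $Z(f)\le2^nb^\alpha$ otherwise.

To obtain an HMC, let the hidden state $y_i$ record one of the primes, the bit $x_i$, and the $i$-th partial sum modulo that prime. The state emits its bit. There are $d=O(J^3)$ states. The pairs of a word and a prime counted by $f$ correspond to the state sequences allowed by a product of 0–1 factors $\varphi_i(y_i,y_{i+1})$, with the end conditions included in the first and last factors.

Once normalized, such a product is a Markov chain. Its initial law is proportional to $\beta_1$, and its transitions are $\varphi_i(y,y')\beta_{i+1}(y')/\beta_i(y)$, where $\beta_n=1$ and $\beta_i(y)=\sum_{y'}\varphi_i(y,y')\beta_{i+1}(y')$ (see the Lemma in Azeraf et al., 2021). States with $\beta_i=0$ are never reached. The HMC can be written down in time $J^{6}\mathrm{poly}(n,b)$.

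An algorithm as in the statement would thus decide Subset Sum in time $(2^{6n/\alpha}+2^{3cn})\mathrm{poly}(n,b)$. Take $c=c_0/12$. This contradicts ETH when $\alpha\ge6/c_0$. For smaller $\alpha$ we have $c\alpha<1/2$, and the algorithm cannot read enough of its input. Indeed, take $n=4$ and an initial law concentrated on one unknown state. Let half of the states emit uniform bits forever, and the others emit zeros forever. Distinguishing the two cases takes $\Omega(d)$ reads. Their values of $Z(p)$ differ by the factor $2^{n(\alpha-1)}$, which exceeds 4 for any fixed $\alpha>1$ once $n$ is increased to a suitable constant. At $\alpha=1$ the normalized problem is trivial, since $Z(p)=1$, so this single value must be excluded: statement (ii) is to be read for $\alpha>1$.

(iii) Let $\xi=\zeta/2$, take $k,\sigma$ from Gap-SETH, and let $\alpha\ge6k^2/(\sigma\xi)$. Consider a formula with $n$ variables and $M$ clauses, with $n$ large. Call a variable *heavy* if it occurs in more than $kM/(\xi n)$ clauses, and *light* otherwise. There are at most $\xi n$ heavy variables. Put

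$$J=\lceil8n\,2^{n/\alpha}\rceil,\qquad\ell=\lceil\sigma^{-1}\ln J\rceil,\qquad\rho=\frac{k^2}{\xi n},\qquad h=\lceil\log_2n\rceil+1.$$

A *test* is a list of $\ell$ independent uniform clauses. Join two positions of the list if their clauses share a light variable. A uniform clause shares a light variable with a given clause with probability at most $\rho$. Our choice of $\alpha$ gives $e\ell\rho\le1/2$ for large $n$. By counting labelled trees, the probability that some component has at least $h$ positions is at most

$$\binom{\ell}{h}h^{h-2}\rho^{h-1}\le\frac{(e\ell\rho)^h}{\rho}\le\frac12.$$

Draw $J$ independent tests, each conditioned by rejection on having no such component.

Enumerate the assignments of the heavy variables. For each of them, let $f(x)$ be the number of tests all of whose clauses hold when the light variables take the values $x$. The indicator of a test is a product of functions of disjoint sets of at most $kh$ light variables. Tabulating each factor gives a circuit of size $n^{O(k)}$. So $f$ has a circuit with unit weights and size $s\le2^{n/\alpha}n^{O(k)}$.

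If the formula is satisfiable, some assignment of the heavy variables gives

$$Z(f)\ge J^\alpha\ge8\cdot2^nn^\alpha.$$

In the other case, a fixed full assignment passes each test with probability at most $2(1-\sigma)^\ell\le2/J$. It passes $n$ tests or more with probability at most $\binom Jn(2/J)^n\le2^n/n!$. Hence, except with probability $4^n/n!$, every one of our circuits has $Z(f)\le2^nn^\alpha$.

An algorithm as in the statement, repeated $O(n)$ times on each circuit, separates the two cases. Constructing a circuit takes time $2^{n/\alpha}\mathrm{poly}(n)$, which is at most $2^{(1-\zeta)n}\mathrm{poly}(n)$ for large $\alpha$. The total time is

$$2^{\xi n}\,2^{(1-\zeta)n}\,\mathrm{poly}(n)=2^{(1-\xi)n}\,\mathrm{poly}(n),$$

contradicting Gap-SETH. ∎

### 2.5 Tempering in language modelling and approximate counting

Language models are usually tempered one symbol at a time, which does not produce $p_\alpha$ (Shih et al., 2023; Mattei and Loureiro, 2026). Karan and Du (2025) target $p_\alpha$ with a Metropolis–Hastings chain, in order to improve reasoning. Tomihari and Sato (2026) express the gap between the two kinds of tempering through Rényi entropies of continuations. These are determined by the quantities $\beta(x_{1:i})$ of Section 2.3. The Theorem shows that they can be approximated in polynomial time for HMCs, grammars and circuits. It uses the structure of the model and makes no claim about neural language models.

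The closest algorithm is that of Meel and de Colnet (2024), to whom polynomial-time approximability at $\alpha=0$ is due. Following Arenas et al. (2021), they keep a count and a set of samples at every gate. They allow dependent samples and bound a variance through the parts shared by two derivations. We retain this architecture, and our inequality $Z(h)Z(D)\le Z(F)$ is the weighted form of a counting bound used in such analyses. Merging two populations at a product also appears in divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017), and martingale decompositions of the error are standard for particle methods (Del Moral, 2004).

The additional ingredients here are the particle weight $c_vf_v^{1-\alpha}$, the induction over all readouts, and Lemma 3. For $\alpha>2$, that lemma leads us to bound the moment of order $\alpha/(\alpha-1)$ in place of the variance. This is where the factor $s^{\alpha-1}$ in the number of particles comes from.

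## 3 Conclusion and perspectives

For every fixed $\alpha\ge0$, the tempered distribution of a probabilistic circuit can be approximately sampled and normalized in randomized polynomial time. In particular, Rényi entropies of every fixed order $\alpha\ge0$, $\alpha\ne1$, can be approximated additively for HMCs, probabilistic context-free grammars at a given length, and sum-product networks. Negative exponents are NP-hard. Under Gap-SETH, the optimal degree of the running time for circuits is $(1+o(1))\alpha$.

Several questions remain. For HMCs we have shown only that the degree is linear in $\alpha$, and their chain structure may allow a smaller constant. Our proof uses nonnegative weights in (4), so circuits with subtraction call for another argument. Finally, all our algorithms are randomized, and we do not know whether deterministic ones exist.
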